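\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sort}{sort}
\DeclareMathOperator{\dist}{dist}

\title{Weight Sharing Costs a Width Factor\\ Independent of the Number of Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the weight-shared (I-shared) Q-networks of Song et al., which act on $N$ items with $d$ real features each. They are known to be universal. We prove that they are also as accurate as unshared networks of comparable size, on every individual target. Given an unshared network of depth $L$ and width $W$, an I-shared network of depth $L+O(1)$ with $\max\{1,d-1\}\,W$ channels, plus a polynomial overhead, has the same uniform error up to an arbitrarily small slack. The overhead does not depend on the slack, the target or the given network. This holds for sigmoid, tanh, GELU and similar activations, and for ReLU with more layers. For large $N$, the factor $d-1$ is optimal among black-box conversions when $d$ is even, and within one of optimal when $d$ is odd. For the mean-square loss the factor is one.
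\end{abstract}

\section{Introduction}

Suppose that a dispatcher sends out some of $N$ vehicles every morning, choosing them one at a time. Each vehicle (\emph{item}) is described by $d$ numbers and can receive one of $C$ orders (\emph{commands}). The value of a choice does not depend on how the fleet is listed, so it is natural to predict it with a network that uses the same weights for all vehicles. Suppose also that some ordinary network of moderate size predicts the values well. How large must the weight-shared network be to do equally well?

Song et al.~\cite{song} introduced \emph{intra-sharing} (I-sharing) for such selection problems and stated two guarantees. Their universality theorem says that four I-shared layers approximate every continuous target with the right symmetry. It gives no bound on the size. Their relative local optimality theorem compares shared with unshared networks, but its proof only establishes stationarity, and the statement can fail (Section~\ref{sec:main}). Later work gives rates for H\"older classes~\cite{siegel} and an efficient conversion for Boolean inputs~\cite{bhatt}. For real inputs there is a topological obstacle. When $d\ge2$, the items cannot be put in a canonical order continuously, and the known remedy evaluates the given network on a number of orderings of order $Nd$~\cite{dls}.

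We remove the dependence of this factor on $N$ by combining two ideas.
\begin{enumerate}
\item[D1.] \emph{Sorting by pooling.} After the power sums of a channel have been pooled, each item can read off its rank by Descartes' rule of signs. A second pooling gives the sorted list. The depth is constant, and the size does not depend on the precision.
\item[D2.] \emph{Dividing the orderings among the items.} A shared layer runs once for every item at no extra cost in parameters, so different items can try different orderings. We arrange that an item which spoils one ordering takes charge of the next. Then $\max\{1,d-1\}$ attempts per item are enough.
\end{enumerate}

Our main result, Theorem~\ref{thm:uniform}, strengthens universality to a comparison with the best unshared network of each size, for each target. Theorem~\ref{thm:loss} is its counterpart for the training loss, and Theorem~\ref{thm:lower} shows that the number of attempts in D2 is essentially optimal.

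\subsection{Related Work}

\paragraph{Universality and Rates}
Universality of sum-pooled networks goes back to~\cite{zaheer}. Segol and Lipman~\cite{segol} prove it for equivariant targets with one pooling layer, and \cite{pacini} treats more general groups. Siegel et al.~\cite{siegel} show that ReLU Deep Sets match the worst-case rate of unshared networks on H\"older classes of order at most one, up to a logarithm, and leave higher smoothness open. A worst-case rate says little about a target that happens to have a small network. With one pooling and analytic activations on complex inputs, such a target can require exponential width~\cite{zweig}.

\paragraph{Converting Unshared Networks}
The closest result is due to Bhattacharyya~\cite{bhatt}. It extracts a Boolean input in lexicographic order, element by element, and then runs the given network, at an additive cost of $\tilde O(Nd)$ parameters. Real inputs must be rounded first. That step is discontinuous, and the cost grows with the precision. On the other hand, his construction tolerates noisy sums and has a smaller additive term than ours. We follow the same plan of ordering first and evaluating afterwards. Using several orderings to restore continuity is the idea of weighted frames, which Dym, Lawrence and Siegel~\cite{dls} construct for permutations with size of order $Nd$. Sorted linear projections appear in~\cite{balan}, with sorting as a primitive.

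\paragraph{Loss Surfaces and Tools}
Nordenfors et al.~\cite{nord} show that shared and augmented training have the same equivariant stationary points, whose stability may differ. Among our tools, obtaining powers from finite differences is classical~\cite{pinkus}, and replacing ReLU by other activations is studied in~\cite{zlz}. The constant-depth form of Newton's identities comes from arithmetic complexity; see~\cite{aw}. Shifted thresholds are used to avoid transition regions in~\cite{lu}. Our lower bound is in the tradition of Smale~\cite{smale} and uses a known theorem on configuration spaces~\cite{cl,blz}.

\section{Preliminary}

\subsection{States and Equi-Invariance}
Fix $N\ge2$ and a phase $0\le k<N$. The selected items have indices in $X=\{1,\dots,k\}$ and the unselected items in $U=\{k+1,\dots,N\}$. A state is $s=(s_1,\dots,s_N)$ with $s_j=(s_j^1,\dots,s_j^d)\in[0,1]^d$. The command of a selected item is included in its coordinates. Compact Euclidean item spaces take this form after rescaling and padding.

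The group $G=S_k\times S_{N-k}$ acts by $(\sigma s)_{\sigma(j)}=s_j$. The state space $\cS\subseteq[0,1]^{Nd}$ is any compact $G$-invariant set. A function $Q$ with rows $Q(s)_j\in\R^C$, $j\in U$, is \emph{equi-invariant} (EI) if
\[
Q(\sigma s)_{\sigma(j)}=Q(s)_j\qquad(\sigma\in G,\ j\in U).
\]
Throughout, the target $Q^\star$ is a continuous EI function on $\cS$. We write $\|\cdot\|$ for the maximum norm, $\dist$ for its distance, and $\|Q\|_\cS=\sup_{s\in\cS}\|Q(s)\|$.

\subsection{Shared and Unshared Networks}
An I-shared layer gives each item a vector $h_j$ of \emph{channels}. Let $\bar h_X$ and $\bar h_U$ be the means over the two groups, an empty mean being zero. An I-shared affine map has the form
\[
h_j\longmapsto A h_j+A'\bar h_X+A''\bar h_U+b,
\]
with one choice of $(A,A',A'',b)$ for $j\in X$ and another for $j\in U$. An I-shared network $Q_\theta$ alternates such maps with an entrywise activation $\rho$, ends with an affine map, and outputs the rows in $U$. This is the multi-channel architecture of~\cite{song} with a linear output. A layer with $W$ channels has $NW$ neurons but only $O(W^2)$ parameters. An unshared network $Q_\omega$ is an ordinary fully connected network on $\R^{Nd}$ with the same activation. It need not be EI.

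We call a continuous activation $\rho$ \emph{curved} if
\begin{enumerate}
\item[(i)] on some open interval, $\rho$ is $C^\infty$ and is not a polynomial, and
\item[(ii)] either $\rho(u)$ or $\rho(u)/u$ has two different finite limits as $u\to\pm\infty$.
\end{enumerate}
Sigmoid, tanh, softplus, GELU, SiLU and ELU are curved. We always assume that $\rho$ is curved or is the ReLU $u_+=\max\{u,0\}$. We also use the piecewise linear functions
\[
\clip(u)=u_+-(u-1)_+,\qquad b_e(u)=\clip(e+1-|u|)\quad(e=1,2,3).
\]
Thus $b_e(u)=1$ if and only if $|u|\le e$, and $b_e(u)>0$ if and only if $|u|<e+1$.

\section{Methods}

\subsection{Sorting by Pooling}\label{sec:cheap}
A map between channel vectors of the $N$ items is \emph{realizable} with a given number of hidden layers and channels if it is a limit, uniformly on compact sets, of I-shared networks of that size. Here we keep the outputs of all $N$ items. The map is \emph{cheap} if it is realizable with $L_0$ hidden layers of $W_0$ channels, where
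\begin{equation}\label{eq:overhead}
W_0=(NdC)^{O(1)},\qquad
L_0=\begin{cases}O(1)&\text{if $\rho$ is curved},\\ O(N+\log(dC))&\text{if $\rho$ is the ReLU}.\end{cases}
\end{equation}
All implied constants are absolute.

\begin{prop}[Cheap Operations]\label{prop:cheap}
A map is cheap if it consists of $O(1)$ stages, each of which performs $(NdC)^{O(1)}$ of the following operations in parallel:
\begin{enumerate}
\item[(a)] an I-shared affine map, or the ReLU of a channel;
\item[(b)] the maximum or minimum of $(NdC)^{O(1)}$ channels within each item;
\item[(c)] sorting one channel over $X$, over $U$ or over all items, and giving the sorted list to every item.
\end{enumerate}
The architecture does not depend on the coefficients in (a).
\end{prop}

Scalar sorting can order vectors as well. For $0<\eta\le1$, put $\lambda=\eta/2$ and define the keys $\kappa^a(v)=\sum_{e\le a}\lambda^e v^e$ for $0\le a\le d$. Here $\lambda^e$ is a power and $v^e$ is a coordinate. Given $v_1,\dots,v_n\in[0,1]^d$, let $\sort(\kappa^a)$ be the increasing list of their $a$th keys.

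\begin{prop}[Lexicographic Order]\label{prop:lex}
Suppose that, in each of the first $d-1$ coordinates, any two of the $v_j$ agree or differ by at least $\eta$. Then the $q$th vector in lexicographic order has $a$th coordinate
\begin{equation}\label{eq:lex}
\clip\Big(\lambda^{-a}\big(\sort(\kappa^a)_q-\sort(\kappa^{a-1})_q\big)\Big).
\end{equation}
\end{prop}

Both propositions are proved in Appendix~\ref{app:blocks}.

\subsection{Dividing the Orderings among the Items}\label{sec:relay}
We now describe the conversion of an unshared network $Q_\omega$. Fix a small $\eta\in(0,1]$ and put
\[
M=\max\{1,d-1\},\qquad T=M(N-1)+1,\qquad H=8(T+1),\qquad \tau=NH\eta .
\]
Let $B>0$ bound $\|Q_\omega\|$ on $[0,1]^{Nd}$ and $\|Q^\star\|$ on $\cS$.

\paragraph{One Ordering per Scale}
For $a\le M$, let $z_1^a\le\dots\le z_N^a$ be the sorted $a$th coordinates of all items. The $T-1$ numbers $g_r^a=z_{r+1}^a-z_r^a$ are the \emph{gaps}. At \emph{scale} $t\in\{1,\dots,T\}$ we close the gaps below roughly $8t\eta$:
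\begin{equation}\label{eq:round}
\psi_t(g)=\min\{g,(g/\eta-8t+1)_+\},\qquad
v_{t,j}^a=z_1^a+\sum_{r<N}\min\{(s_j^a-z_r^a)_+,\ \psi_t(g_r^a)\}.
\end{equation}
If $d\ge2$, the last coordinate is left alone: $v_{t,j}^d=s_j^d$. Applying \eqref{eq:lex} separately to $(v_{t,j})_{j\in X}$ and $(v_{t,j})_{j\in U}$ gives a $G$-invariant point $y_t=(y_{t,1},\dots,y_{t,N})\in[0,1]^{Nd}$. It is close to a reordering of $s$ unless some gap is near the threshold. This event is detected by
\[
\alpha_t=\sum_{a\le M}\sum_{r<N}b_1(g_r^a/\eta-8t).
\]

\paragraph{Assigning Scales to Items}
Each item $j$ has $M$ \emph{slots} $(j,a)$. A slot computes a continuous substitute for the gap just below its item in coordinate $a$:
\begin{equation}\label{eq:gamma}
\gamma_{j,a}=\min_{r\le N}\max\{u_r,\ H(1-u_r)\},\qquad u_r=(s_j^a-z_r^a)/\eta .
\end{equation}
If this number is near the threshold of scale $t+1$, the slot takes charge of scale $t$. Precisely, with entrywise minima, set
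\[
Y_j^a=\sum_{t=1}^T\min\{y_t,\ b_3(\gamma_{j,a}-8(t+1))\},\qquad
\alpha'_{t,j,a}=1-b_2(\gamma_{j,a}-8(t+1)).
\]
The slot evaluates $Q_\omega(Y_j^a)$. In an I-shared network, this takes only $M$ copies of $Q_\omega$.

\paragraph{Collecting the Answers}
An item $i\in U$ looks for its own position in $y_t$ by means of
\[
\alpha''_{t,q,i}=\big(\|y_{t,q}-s_i\|/\tau-1\big)_+\qquad(q\in U).
\]
Its output, taken separately for each command, is
\begin{equation}\label{eq:out}
\widehat Q(s)_i=\max_{t,\;q\in U}\Big\{\max_{j,a}\big\{Q_\omega(Y_j^a)_q-2B\alpha'_{t,j,a}\big\}-2B\alpha_t-2B\alpha''_{t,q,i}\Big\}.
\end{equation}
The three penalties suppress every answer that might be wrong. We will show that some answer always has no penalty.

\section{Intra-Sharing: Relative Global Optimality and Relative Universal Approximation}\label{sec:main}

In this section $Q_\omega$ is any unshared network, with hidden widths $W_1,\dots,W_L$. An \emph{adapter} is a block of at most $L_0$ I-shared hidden layers with at most $W_0$ channels, as in \eqref{eq:overhead}. The proofs are in Appendix~\ref{app:proofs}.

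\paragraph{Relative Global Optimality}
For a finite Borel measure $\mu$ on $\cS$, the augmented loss is
\[
\cL(Q)=\sum_{\sigma\in G}\int|Q(\sigma s)-Q^\star(\sigma s)|_2^2\,d\mu(s).
\]
When $\mu$ counts the states of a batch, this is the loss of~\cite{song}. Theorem~1 of that paper asserts that a local minimum among shared weights remains one when the weights are untied.

This can fail even for a global minimum. Take $N=d=C=2$, $k=0$, one hidden channel, and $\rho$ equal to ELU or ReLU. Let $Q^\star(s)_j=s_j$, and let the batch, before rescaling, consist of the states $(v,v)$ with $v\in\{\pm e_1,\pm e_2\}$. On this batch the output rows of a shared network lie on a line. The squared distances from the four points $v$ to any line sum to at least $2$, so $\cL\ge8$. Now consider
\[
h_1=\rho(s_1^1+2+\epsilon s_1^2),\qquad h_2=\rho(s_2^1+2-\epsilon s_2^2),\qquad
Q(s)_j=\big(\tfrac12(h_1+h_2)-2,\ \epsilon(h_1-h_2)\big).
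\]
For $\epsilon=0$ this network is shared and has loss $8$. For small $\epsilon\neq0$ its loss is $8(1-2\epsilon^2)^2<8$. With an adapter, however, the optimal values can be compared.

\begin{theorem}[Relative Global Optimality]\label{thm:loss}
For every $\mu$ and $\delta>0$, there is an I-shared network with
\[
\cL(Q_\theta)\le\cL(Q_\omega)+\delta
\]
whose hidden layers are an adapter followed by $L$ layers with $W_1,\dots,W_L$ channels.
\end{theorem}

\paragraph{Relative Universal Approximation}
In the uniform norm, the states at which an ordering jumps can no longer be neglected. Our main theorem handles them with a factor that does not involve $N$.

\begin{theorem}[Relative Universal Approximation]\label{thm:uniform}
Let $M=\max\{1,d-1\}$. For every $\delta>0$, there is an I-shared network with
\[
\|Q_\theta-Q^\star\|_\cS\le\|Q_\omega-Q^\star\|_\cS+\delta
\]
whose hidden layers are an adapter, then $L$ layers with $MW_1+d,\dots,MW_L+d$ channels, and then a second adapter.
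\end{theorem}

The architecture does not depend on $\delta$. So if $E_{\rm sh}(L,W)$ and $E_{\rm un}(L,W)$ are the infimal uniform errors of shared and unshared networks with at most $L$ hidden layers of width at most $W$, then for every target
\[
E_{\rm sh}\big(L+2L_0,\ \max\{MW+d,W_0\}\big)\le E_{\rm un}(L,W).
\]
Thus every uniform approximation bound for ordinary networks passes to I-shared networks. This includes the bounds of~\cite{lu} for higher smoothness, and bounds for structured targets that are polynomial in $N$. For $d\le2$ the overhead is purely additive, although no continuous canonical order exists for $d=2$.

\paragraph{Optimality of the Number of Copies}
A \emph{black-box conversion with $M$ copies} accesses a function $f:\R^{Nd}\to\R^{U\times C}$ as follows. For $a=1,\dots,M$, each of the $N$ items forms a query $Y_j^a\in\R^{Nd}$ and receives $f(Y_j^a)$. The queries are continuous functions of the state and the earlier answers. They are equivariant: if the items and their earlier answers are permuted by $\sigma\in G$, then item $\sigma(j)$ asks what item $j$ asked before. The output is an arbitrary function of the state and all answers.

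The \emph{error} of the conversion is the supremum of $\|\text{output}-f(s)\|$ over $s\in[0,1]^{Nd}$ and over all ReLU networks $f$ that are EI, $1$-Lipschitz and bounded by $1$.

\begin{theorem}[Number of Copies]\label{thm:lower}
Black-box conversions with $\max\{1,d-1\}$ copies achieve arbitrarily small error. If $N\ge16d$ and $1\le M<2\lfloor d/2\rfloor-1$, then every black-box conversion with $M$ copies has error at least $\delta_0$, where $\delta_0>0$ depends only on $d$.
\end{theorem}

For $N\ge16d$, the least number of copies is therefore exactly $d-1$ when $d$ is even. It is $d-2$ or $d-1$ when $d\ge3$ is odd.

\section{Conclusion}
I-shared networks match unshared networks on every continuous EI target. Apart from fixed adapters, the cost is a width factor of one in mean square and $\max\{1,d-1\}$ in the uniform norm. These results concern expressive power only. The weights may grow as $\delta\to0$, the polynomial $W_0$ is not optimized, and our constant depth exceeds the four layers that suffice when size is ignored. Theorem~\ref{thm:lower} leaves a gap of one for odd $d$, and it does not cover conversions that inspect the weights of the given network.

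\begin{thebibliography}{99}\small
\bibitem{aw} R. Andrews and A. Wigderson. Constant-depth arithmetic circuits for linear algebra problems. FOCS, 2024.
\bibitem{balan} R. Balan, N. Haghani and M. Singh. Permutation invariant representations with applications to graph deep learning. arXiv:2203.07546, 2022.
\bibitem{bhatt} D. Bhattacharyya. The cost of symmetry: universality and hardness for permutation-invariant neural networks. arXiv:2612.30403, 2026.
\bibitem{blz} P. Blagojevi\'c, W. L\"uck and G. Ziegler. Equivariant topology of configuration spaces. \emph{J. Topology} 8, 2015.
\bibitem{cl} F. Cohen and E. Lusk. Configuration-like spaces and the Borsuk--Ulam theorem. \emph{Proc. AMS} 56, 1976.
\bibitem{dls} N. Dym, H. Lawrence and J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. ICML, 2024.
\bibitem{lu} J. Lu, Z. Shen, H. Yang and S. Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.} 53, 2021.
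\bibitem{nord} O. Nordenfors, F. Ohlsson and A. Flinth. Optimization dynamics of equivariant and augmented neural networks. arXiv:2303.13458, 2023.
\bibitem{pacini} M. Pacini, M. Petrache, B. Lepri, S. Trivedi and R. Walters. On universality of deep equivariant networks. arXiv:2510.15814, 2025.
\bibitem{pinkus} A. Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica} 8, 1999.
\bibitem{segol} N. Segol and Y. Lipman. On universal equivariant set networks. ICLR, 2020.
\bibitem{siegel} J. Siegel, S. Hordan, H. Lawrence, A. Syed and N. Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370, 2026.
\bibitem{smale} S. Smale. On the topology of algorithms, I. \emph{J. Complexity} 3, 1987.
\bibitem{song} H. Song, H. Jang, H. Tran, S. Yoon, K. Son, D. Yun, H. Chung and Y. Yi. Solving continual combinatorial selection via deep reinforcement learning. IJCAI, 2019. arXiv:1909.03638.
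\bibitem{zaheer} M. Zaheer, S. Kottur, S. Ravanbakhsh, B. P\'oczos, R. Salakhutdinov and A. Smola. Deep sets. NeurIPS, 2017.
\bibitem{zlz} S. Zhang, J. Lu and H. Zhao. Deep network approximation: beyond ReLU to diverse activation functions. \emph{JMLR} 25, 2024.
\bibitem{zweig} A. Zweig and J. Bruna. Exponential separations in symmetric neural networks. NeurIPS, 2022.
\end{thebibliography}

\appendix

\section{Building Blocks under Intra-Sharing}\label{app:blocks}

I-shared affine maps are closed under composition, and locally uniform convergence of continuous maps is preserved by composition. Hence realizable maps can be composed, and their depths add. The identity is realizable with one hidden channel per input channel. For ReLU, use $(u+\Lambda)_+-\Lambda$ with $\Lambda\to\infty$. For curved $\rho$, use $(\rho(u_0+hu)-\rho(u_0))/(h\rho'(u_0))$ with $h\to0$, at a smooth point where $\rho'(u_0)\ne0$. So realizable maps can also be run in parallel, and their widths add. Finally, the sum of a channel over $X$, over $U$ or over all items is available to every item through an affine map.

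\subsection{Curved Activations}

\begin{lemma}[Gates]\label{lem:gates}
Let $\rho$ be curved. A polynomial of degree $n$ in one channel is realizable with one hidden layer of $O(n^2)$ channels. The product of two channels and the ReLU of a channel are realizable with $O(1)$ layers and channels.
\end{lemma}

\begin{proof}
By (i), for each $r\ge1$ the interval of smoothness contains a point $u_r$ with $\rho^{(r)}(u_r)\neq0$. As $h\to0$,
\[
h^{-r}\sum_{l=0}^r(-1)^{r-l}\binom rl\rho(u_r+lhu)\longrightarrow\rho^{(r)}(u_r)\,u^r
\]
locally uniformly. This gives polynomials, and $4uv=(u+v)^2-(u-v)^2$ gives products.

Let $c_\pm$ be the limits in (ii), and let $\Lambda\to\infty$. If they are the limits of $\rho$, then $\rho$ is bounded and $u\,(\rho(\Lambda u)-c_-)/(c_+-c_-)\to u_+$. If they are the limits of $\rho(u)/u$, then $(\rho(\Lambda u)/\Lambda-c_-u)/(c_+-c_-)\to u_+$. In both cases the convergence is locally uniform.
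\end{proof}

\begin{lemma}[Sorting in Constant Depth]\label{lem:sort}
For curved $\rho$, sorting a channel over a group of $n$ items is realizable with $O(1)$ hidden layers and $(n+1)^{O(1)}$ channels.
\end{lemma}

\begin{proof}
Let the inputs $u_1,\dots,u_n$ range over a compact interval $I$, let $z_1\le\dots\le z_n$ be their sorted values, and let $\epsilon>0$. We compute every $z_r$ within $\epsilon$, using $O(1)$ layers of polynomially many gates from Lemma~\ref{lem:gates}. Only the coefficients will depend on $I$ and $\epsilon$, so this proves the lemma.

\emph{Step 1: the polynomial with roots $u_j$.}
Pool the power sums $p_l=\sum_ju_j^l$ for $l\le n$. With $E(w)=\sum_{l=0}^nw^l/l!$, the formal series for the logarithm gives
\[
\prod_j(1+u_j\xi)\equiv E\Big(\sum_{l=1}^n(-1)^{l-1}p_l\,\xi^l/l\Big)\pmod{\xi^{n+1}}.
\]
The right side has degree at most $n^2$ in $\xi$. Its coefficients are therefore fixed linear combinations of its values at $n^2+1$ fixed points. Each such value is one polynomial gate applied to a linear form in the $p_l$. Thus every item obtains the coefficients of $P(\xi)=\prod_j(\xi-u_j)$. With powers and products, it can then evaluate all derivatives $P^{(l)}(v)$ at any number $v$ that it holds.

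\emph{Step 2: ranks.}
For $\Lambda>0$, put
\[
V^{\pm}(v)=\sum_{l=0}^{n-1}\clip\big(\mp\Lambda P^{(l)}(v)P^{(l+1)}(v)\big).
\]
Call $v$ \emph{regular} if none of $P(v),P'(v),\dots,P^{(n)}(v)$ vanishes. At most $n^2$ points are not regular. All roots of $\xi\mapsto P(v+\xi)$ are real, so Descartes' rule is exact: at a regular $v$, this sequence has $\#\{j:u_j>v\}$ sign changes and $\#\{j:u_j<v\}$ sign agreements. Therefore
\begin{equation}\label{eq:descartes}
V^+(v)\le\#\{j:u_j>v\},\qquad V^-(v)\le\#\{j:u_j<v\},
\end{equation}
with equality when $\Lambda\min_l|P^{(l)}(v)|^2\ge1$. The inequalities extend to every $v$ by taking limits of regular points, from the right for $V^+$ and from the left for $V^-$.

Fix a set $D\subset(0,\epsilon)$ of $n^2+1$ points. For each sign, $\max_{h\in D}\min_l|P^{(l)}(v\pm h)|$ is a positive continuous function of $(u_1,\dots,u_n,v)\in I^{n+1}$. By compactness we can choose $\Lambda$ so that \eqref{eq:descartes} is always an equality at some point of $v+D$ and at some point of $v-D$. Define
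\[
f_r(v)=\sum_{h\in D}\Big[\big(V^+(v+h)-(n-r)\big)_++\big(V^-(v-h)-(r-1)\big)_+\Big].
\]
By \eqref{eq:descartes}, $f_r(z_r)=0$. If $v\in I$ and $v\le z_r-\epsilon$, then at least $n-r+1$ inputs exceed every point of $v+D$, so $f_r(v)\ge1$. The case $v\ge z_r+\epsilon$ is symmetric. Hence $f_r(u_j)=0$ for some $j$, and $f_r(u_j)<1$ implies $|u_j-z_r|<\epsilon$.

\emph{Step 3: averaging without division.}
Fix $r$ and put $w_j=4(n+1)f_r(u_j)$. For $t=1,\dots,n+1$, let $\chi_{t,j}=\clip(4t-w_j)$, and use a second pooling to compute
\[
\nu_t=\sum_j\chi_{t,j},\qquad \Sigma_t=\sum_j\chi_{t,j}u_j,\qquad
\pi_t=\Big(1-\sum_jb_1(w_j-4t)\Big)_+.
\]
Each $w_j$ lies in at most one of the intervals $(4t-2,4t+2)$, so $\pi_t=1$ for some $t$.

Suppose that $\pi_t>0$. Then no $w_j$ is within $1$ of $4t$, so every $\chi_{t,j}$ is $0$ or $1$. It is $1$ when $w_j=0$, and it can be $1$ only when $f_r(u_j)<1$. Thus $\nu_t\in\{1,\dots,n\}$, and $\Sigma_t/\nu_t$ is within $\epsilon$ of $z_r$.

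Let $\iota$ be the polynomial of degree less than $n$ with $\iota(\nu)=1/\nu$ for $\nu=1,\dots,n$. Output
\[
\sum_{t=1}^{n+1}\big[\clip(\pi_1+\dots+\pi_t)-\clip(\pi_1+\dots+\pi_{t-1})\big]\,\iota(\nu_t)\,\Sigma_t .
\]
The brackets are nonnegative, sum to $1$, and vanish when $\pi_t=0$. So the output is within $\epsilon$ of $z_r$. It depends only on pooled quantities, so every item can compute it.
\end{proof}

\subsection{ReLU}

\begin{lemma}[Sorting by Clipped Means]\label{lem:relu}
An I-shared ReLU network with $O(n)$ layers and channels sorts a channel over $n$ items exactly.
\end{lemma}

\begin{proof}
Keep the notation $u_j,z_r$. For $t=1,\dots,n$ we compute numbers $m_{t,1}\le\dots\le m_{t,t}$ with
\[
z_r\le m_{t,r}\le z_{r+n-t}.
\]
For $t=n$ they form the sorted list. Let $m_{1,1}$ be the mean. Given round $t<n$ and $1\le r\le t+1$, put $a=m_{t,r-1}$ and $b=m_{t,r}$, where $m_{t,0}=-\infty$ and $m_{t,t+1}=+\infty$. Let $\Pi$ be the projection of $\R$ onto $[a,b]$, and set
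\[
m_{t+1,r}=\frac{\sum_j\Pi(u_j)-(r-1)a-(t+1-r)b}{n-t},
\]
omitting terms with coefficient zero. The $r-1$ smallest inputs project to $a$, and the $t+1-r$ largest project to $b$. So $m_{t+1,r}$ is the mean of $\Pi(z_r),\dots,\Pi(z_{r+n-t-1})$. Since $a\le z_{r+n-t-1}$ and $b\ge z_r$, this mean lies in $[z_r,z_{r+n-t-1}]$. It also lies in $[a,b]$, so the new numbers are ordered. A round needs one hidden layer, with channels $(\pm u_j)_+$, $(\pm m_{t,r})_+$ and $(u_j-m_{t,r})_+$.
\end{proof}

\subsection{Proofs of the Propositions}

\begin{proof}[Proof of Proposition~\ref{prop:cheap}]
For curved $\rho$, Lemma~\ref{lem:gates} gives (a) and Lemma~\ref{lem:sort} gives (c). For (b), run the computation of Lemma~\ref{lem:sort} inside each item, with sums over channels in place of pooling. For ReLU, (a) is immediate and (c) is Lemma~\ref{lem:relu}. A binary tree of the gates $\max\{u,v\}=u+(v-u)_+$ gives (b) in logarithmic depth. Now combine the operations in parallel and in sequence.
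\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lex}]
Let $v$ precede $w$ lexicographically, with first difference in coordinate $e$. For $a\le e$, clearly $\kappa^a(v)\le\kappa^a(w)$. If $a>e$, then $e\le d-1$ and
\[
\kappa^a(w)-\kappa^a(v)\ge\lambda^e\Big(\eta-\frac{\lambda}{1-\lambda}\Big)\ge0 .
\]
So the lexicographic order sorts all the keys at once. Formula \eqref{eq:lex} follows from $\kappa^a(v)-\kappa^{a-1}(v)=\lambda^av^a$.
\end{proof}

\section{Proofs of the Theorems}\label{app:proofs}

\subsection{Relative Global Optimality: Theorem~\ref{thm:loss}}

\paragraph{Sketch of Proof}
Each unselected item lists itself first in its group, sorts the other items, and runs $Q_\omega$ after a fixed permutation. The average loss over this permutation is exactly $\cL(Q_\omega)$.

\begin{proof}
For $j\in U$, let $s^{[j]}$ list the selected items in lexicographic order, then $s_j$, and then the other unselected items in lexicographic order. We have $(\sigma s)^{[\sigma(j)]}=s^{[j]}$. So for each $g\in G$ the function
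\[
Q^g(s)_j=Q_\omega(g\,s^{[j]})_{g(k+1)}
\]
is EI. Given $s$ and $j$, choose $h\in G$ with $hs=s^{[j]}$ and $h(j)=k+1$. Since $Q^\star$ is EI,
\[
Q^g(s)_j-Q^\star(s)_j=(Q_\omega-Q^\star)(ghs)_{gh(j)}.
\]
Take squared norms and sum, first over $g$ and then over $j$. This gives
\[
\sum_{g\in G}|Q^g(s)-Q^\star(s)|_2^2=\sum_{\sigma\in G}|(Q_\omega-Q^\star)(\sigma s)|_2^2 .
\]
Also $\cL(Q^g)=|G|\int|Q^g-Q^\star|_2^2\,d\mu$. Hence the mean of $\cL(Q^g)$ over $g$ is $\cL(Q_\omega)$. Fix $g$ with $\cL(Q^g)\le\cL(Q_\omega)$.

If one copy of an entry $v$ is deleted from a sorted list $z$, the $q$th remaining entry is
\[
z_{q+1}-(v-z_q)_++(v-z_{q+1})_+.
\]
So item $j$ can delete its own key from each sorted list of keys over $U$. Apply \eqref{eq:lex} to these shortened lists and to the lists over $X$, and insert $s_j$ in position $k+1$. This defines a cheap EI map $s\mapsto(s^{[j]}_\eta)_{j\in U}$, with $s_\eta^{[j]}\in[0,1]^{Nd}$ for $s\in\cS$. By Proposition~\ref{prop:lex}, for each fixed $s$ we have $s_\eta^{[j]}=s^{[j]}$ once $\eta$ is small enough.

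By bounded convergence, for small $\eta$, using $s_\eta^{[j]}$ in $Q^g$ raises the loss by at most $\delta/2$. Replacing the cheap map by a sufficiently accurate adapter costs at most another $\delta/2$. The permutation $g$ and the choice of output row are absorbed into the first and last affine maps of $Q_\omega$, which each item runs on its own channels.
\end{proof}

\subsection{Relative Universal Approximation: Theorem~\ref{thm:uniform}}

\paragraph{Sketch of Proof}
We show that every term of \eqref{eq:out} with a small penalty is accurate, and that some term has no penalty. We use the notation of Section~\ref{sec:relay} and fix $s\in\cS$.

\begin{lemma}[Valid Orderings]\label{lem:valid}
If $\alpha_t<1$, then $\|y_t-\sigma_ts\|\le\tau$ for some $\sigma_t\in G$.
\end{lemma}

\begin{proof}
Let $a\le M$. For every gap $g$ we have $0\le\psi_t(g)\le g\le1$. Moreover $\psi_t(g)=0$ if $g/\eta\le8t-1$, and $\psi_t(g)=g$ if $g/\eta\ge8t+1$. In particular $g-\psi_t(g)\le H\eta$.

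If $z_r^a<s_j^a$, then $s_j^a-z_r^a\ge g_r^a$. So \eqref{eq:round} gives
\[
v_{t,j}^a=z_1^a+\sum_{r:\,z_r^a<s_j^a}\psi_t(g_r^a),\qquad\text{while}\qquad
s_j^a=z_1^a+\sum_{r:\,z_r^a<s_j^a}g_r^a .
\]
Hence $v_{t,j}\in[0,1]^d$ and $\|v_{t,j}-s_j\|\le\tau$.

Since $\alpha_t<1$, no gap satisfies $|g/\eta-8t|\le1$. So every $\psi_t(g)$ is zero or at least $\eta$. The index sets in the sums above are nested as $j$ varies. Thus two values $v_{t,j}^a$ agree or differ by at least $\eta$. As $M\ge d-1$, Proposition~\ref{prop:lex} shows that $y_t$ is a reordering of $(v_{t,j})_j$ within the two groups.
\end{proof}

\begin{lemma}[Some Valid Ordering Is Evaluated]\label{lem:served}
There are a scale $t$ and a slot $(j,a)$ with $\alpha_t=\alpha'_{t,j,a}=0$.
\end{lemma}

\begin{proof}
The function $\max\{u,H(1-u)\}$ is at least $H$ for $u\le0$, equals $H$ at $0$, and equals $u$ for $u\ge1$. So \eqref{eq:gamma} has two properties:
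\begin{itemize}
\item if $s_j^a=z_1^a$, then $\gamma_{j,a}=H$;
\item if $s_j^a=z_{r+1}^a$ and $1\le g_r^a/\eta\le H$, then $\gamma_{j,a}=g_r^a/\eta$.
\end{itemize}
Each of the $T-1$ gaps contributes to at most one $\alpha_t$. Hence some $\alpha_t$ is zero. Take the largest such $t$.

If $t=T$, choose an item $j$ with the smallest first coordinate. Then $\gamma_{j,1}=H=8(t+1)$, so $\alpha'_{t,j,1}=0$.

If $t<T$, then $\alpha_{t+1}>0$, so some gap satisfies $|g_r^a/\eta-8(t+1)|<2$. In particular $1\le g_r^a/\eta\le H$. Choose $j$ with $s_j^a=z_{r+1}^a$. Then $\gamma_{j,a}=g_r^a/\eta$, so $\alpha'_{t,j,a}=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
For each slot, at most one of the numbers $b_3(\gamma_{j,a}-8(t+1))$ is positive. Hence $Y_j^a\in[0,1]^{Nd}$. If $\alpha'_{t,j,a}<1$, then $|\gamma_{j,a}-8(t+1)|<3$, and so $Y_j^a=y_t$.

Let $\varpi$ be a common modulus of continuity of $Q_\omega$ on the cube and $Q^\star$ on $\cS$, and put
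\[
\epsilon=\|Q_\omega-Q^\star\|_\cS+\varpi(\tau)+\varpi(3\tau).
\]
Fix $i\in U$ and one command. By \eqref{eq:out}, $\widehat Q(s)_i$ is the maximum of the terms
\[
Q_\omega(Y_j^a)_q-2B\,(\alpha_t+\alpha'_{t,j,a}+\alpha''_{t,q,i}).
\]
If the sum in parentheses is at least $1$, the term is at most $-B\le Q^\star(s)_i$.

Otherwise Lemma~\ref{lem:valid} applies, $Y_j^a=y_t$, and $\|y_{t,q}-s_i\|\le2\tau$. Put $i'=\sigma_t^{-1}(q)\in U$, so that $\|s_{i'}-s_i\|\le3\tau$. Let $\sigma\in G$ exchange $i$ and $i'$. Then $\|\sigma s-s\|\le3\tau$ and $Q^\star(\sigma_ts)_q=Q^\star(s)_{i'}=Q^\star(\sigma s)_i$. Therefore
\begin{equation}\label{eq:accurate}
\begin{split}
|Q_\omega(y_t)_q-Q^\star(s)_i|\le{}&|Q_\omega(y_t)_q-Q_\omega(\sigma_ts)_q|+|(Q_\omega-Q^\star)(\sigma_ts)_q|\\
&+|Q^\star(\sigma s)_i-Q^\star(s)_i|\ \le\ \epsilon .
\end{split}
\end{equation}
Penalties are nonnegative, so the two cases give $\widehat Q(s)_i\le Q^\star(s)_i+\epsilon$.

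For the other direction, take $t,j,a$ from Lemma~\ref{lem:served} and $q=\sigma_t(i)$. Then $\|y_{t,q}-s_i\|\le\tau$, so all three penalties vanish. By \eqref{eq:accurate}, this term is at least $Q^\star(s)_i-\epsilon$. We have proved
\begin{equation}\label{eq:ideal}
\|\widehat Q-Q^\star\|_\cS\le\|Q_\omega-Q^\star\|_\cS+\varpi(\tau)+\varpi(3\tau).
\end{equation}
Choose $\eta$ so that the last two terms sum to at most $\delta/2$.

It remains to realize $\widehat Q$, which is a composition of three maps. The first gives item $j$ the vector $(s_j,Y_j^1,\dots,Y_j^M)$. By its formulas and Proposition~\ref{prop:cheap}, it is cheap. The second applies $Q_\omega$ to each query and carries $s_j$ along. It is realizable with $L$ hidden layers of $MW_1+d,\dots,MW_L+d$ channels. The third recomputes $y_t$ and the penalties from the carried state and evaluates \eqref{eq:out}, taking the maximum over $j$ by sorting over all items. It is cheap as well. So $\widehat Q$ is a uniform limit on $\cS$ of networks of the stated size, and we take one within $\delta/2$.
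\end{proof}

\subsection{Number of Copies: Theorem~\ref{thm:lower}}

\paragraph{Sketch of Proof}
We place two blocks of $p$ items in disjoint balls. A query close to a reordering of the state singles out a first item in each block. An Euler class shows that, at some state, no item can do this for the block assigned to it, which never contains the item itself. The target can then be changed near that state without affecting any answer.

\medskip
Let $\mathrm{Conf}(\R^d,p)$ be the space of ordered $p$-tuples of distinct points, on which $\Z_p$ acts freely by cyclic shifts. We use the following theorem (\cite{cl}; see \cite[Theorem~6.1]{blz}). For an odd prime $p$ and $d\ge2$, the classifying map induces an injection
\begin{equation}\label{eq:index}
H^l(B\Z_p;\F_p)\hookrightarrow H^l(\mathrm{Conf}(\R^d,p)/\Z_p;\F_p)\qquad\text{for }l\le(d-1)(p-1).
\end{equation}

\begin{lemma}[A Missed Orbit]\label{lem:miss}
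Let $M$ be even, $2\le M\le d-2$, and $N\ge16d$. There is $\delta_0\in(0,1)$, depending only on $d$, with the following property. If the maps $Y_j^a:[0,1]^{Nd}\to\R^{Nd}$, for $j\le N$ and $a\le M$, are continuous and satisfy $Y^a_{\sigma(j)}(\sigma s)=Y_j^a(s)$ for all $\sigma\in G$, then some state $s$ has
\[
\dist(Y_j^a(s),Gs)\ge\delta_0\qquad\text{for all }j,a.
\]
\end{lemma}

\begin{proof}
\emph{The states.}
By Bertrand's postulate there is a prime $p$ with $2d<p<4d$. Then
\[
(p+1)M\le(p+1)(d-2)\le(d-1)(p-1).
\]
Let $\zeta=e^{2\pi\sqrt{-1}/p}$. Let $x\in H^2(B\Z_p;\F_p)$ be the mod $p$ first Chern class of the character $r\mapsto\zeta^r$. All powers of $x$ are nonzero.

Take two open balls with disjoint closures in $(0,1)^d$. Each is homeomorphic to $\R^d$, so \eqref{eq:index} applies to its configuration space. A nonzero cohomology class over a field is detected on a compact subset. Hence, for $b=1,2$, there is a compact $\Z_p$-invariant polyhedron $Z_b$ of configurations in ball $b$ such that $x^{(p+1)(d-2)/2}$ is nonzero on $Z_b/\Z_p$. Writing $x_b$ for the image of $x$ there, we have
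\begin{equation}\label{eq:height}
x_b^{(p+1)M/2}\ne0 .
\end{equation}

One of $X,U$ has at least $8d>2p$ items. Inside it choose two disjoint blocks, each indexed by $\Z_p$. A point of $Z=Z_1\times Z_2$ defines a state $s$: the blocks take the two configurations, and all other items sit at the origin. The group $\Gamma=\Z_p\times\Z_p\le G$ acts freely on $Z$. By compactness, choose $\delta_0\in(0,1)$ so that the $2p$ points and the origin are always more than $2\delta_0$ apart. These choices depend only on $d$.

\emph{The test functions.}
Suppose that $s\in Z$ and $\dist(Y,Gs)<\delta_0$. Then each point of block $b$ is within $\delta_0$ of exactly one of the $N$ entries of $Y$. Let $r_b\in\Z_p$ index the point whose entry comes first, and put
\[
\varphi_b(Y,s)=\big(\delta_0-\dist(Y,Gs)\big)\,\zeta^{r_b}.
\]
If $\dist(Y,Gs)\ge\delta_0$, put $\varphi_b(Y,s)=0$. The index $r_b$ is locally constant where it is defined, so $\varphi_b$ is continuous. For $g=(g_1,g_2)\in\Gamma$, we have $\varphi_b(Y,gs)=\zeta^{g_b}\varphi_b(Y,s)$.

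Since $p$ is odd, $-1$ is not a power of $\zeta$. So a sum of two values of $\varphi_b$ vanishes only if both do. Define
\[
\Phi_{j,b}(s)=\Big(\varphi_b(Y_j^{2l-1}(s),s)+\varphi_b(Y_j^{2l}(s),s)\Big)_{l=1}^{M/2}\in\mathbb C^{M/2}.
\]
If $\Phi_{j,b}(s)=0$, then all queries of item $j$ are at distance at least $\delta_0$ from $Gs$. Also $\Phi_{g(j),b}(gs)=\zeta^{g_b}\Phi_{j,b}(s)$.

Let $\Phi$ collect the following components:
\begin{itemize}
\item $\Phi_{j,2}$ for all $j$ in block $1$, and $\Phi_{j,1}$ for all $j$ in block $2$;
\item $\Phi_{j,1}$ for one selected item at the origin, and $\Phi_{j,2}$ for one unselected item at the origin. If there is no such item, use the zero map.
\end{itemize}
Equal items in the same group ask equal queries, by equivariance under their transposition. So it suffices to find a zero of $\Phi$.

\emph{The Euler class.}
Let $\chi_b$ be the character $g\mapsto\zeta^{g_b}$ of $\Gamma$. The regular representation of $\Z_p$ is the sum of its characters. Hence $\Phi$ is a $\Gamma$-equivariant map into the sum of $M/2$ copies of
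\[
\chi_1\ \oplus\ \chi_2\ \oplus\ \bigoplus_{r\in\Z_p}\chi_1^r\chi_2\ \oplus\ \bigoplus_{r\in\Z_p}\chi_1\chi_2^r .
\]
It defines a section of the associated vector bundle over $Z/\Gamma=Z_1/\Z_p\times Z_2/\Z_p$. Since $\prod_r(x_2+rx_1)=x_2^p-x_2x_1^{p-1}$ over $\F_p$, the mod $p$ Euler class of this bundle is
\[
\Big[x_1x_2\prod_r(x_2+rx_1)\prod_r(x_1+rx_2)\Big]^{M/2}
=\pm(x_1x_2)^M\big(x_1^{p-1}-x_2^{p-1}\big)^M .
\]
Its K\"unneth component of bidegree $((p+1)M,(p+1)M)$ is
\[
\pm\binom{M}{M/2}\,x_1^{(p+1)M/2}\,x_2^{(p+1)M/2}.
\]
This is nonzero by \eqref{eq:height} and because $p>M$. A bundle with nonzero Euler class has no nowhere vanishing section, so $\Phi$ has a zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The construction of Section~\ref{sec:relay} with $B=1$ is a black-box conversion with $\max\{1,d-1\}$ copies. Apply \eqref{eq:ideal} with $Q_\omega=Q^\star=f$ and $\cS=[0,1]^{Nd}$. The error is at most $4\tau$, which tends to zero with $\eta$.

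For the lower bound, add unused copies so that $M=2\lfloor d/2\rfloor-2$. This number is even and lies between $2$ and $d-2$. Run the conversion with all answers equal to zero. Its queries are then continuous equivariant functions of the state alone. Lemma~\ref{lem:miss} gives a state $s$ at which they are all at distance at least $\delta_0$ from $Gs$.

Let $f^\pm(Y)$ have every entry equal to $\pm(\delta_0-\dist(Y,Gs))_+$. Both functions are EI, $1$-Lipschitz and bounded by $1$. They are built from affine functions by finitely many maxima and minima, so they are ReLU networks. By induction over the copies, at the state $s$ both answer every query with zero. The conversion therefore gives the same output for $f^+$ and $f^-$. The entries of $f^+(s)$ and $f^-(s)$ differ by $2\delta_0$, so the error is at least $\delta_0$.
\end{proof}

\end{document}
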